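# Necessary and Sufficient Conditions for Consistent Bayesian Entropy Estimation on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Pitman-Yor Mixture (PYM) estimator of Shannon's entropy. Archer, Park and Pillow stated that it is consistent in probability, under any proper or bounded mixing prior, when the number of distinct symbols among $N$ samples is $o(N^{1-1/C})$. We determine exactly which priors allow this assumption to be removed: the discount parameter must satisfy a doubly exponential tail condition. Under these priors PYM converges almost surely for every discrete distribution, and a truncation of the usual prior is one of them. We also determine exactly which distributions are estimated consistently under all priors. For the standard priors we obtain the limiting error, with its constant, as a function of the numbers of distinct and repeated symbols. No regularity of the tail is assumed. The results show that the original statement needs correction. Among distributions with $\pi_i=O(i^{-1/\beta})$, the flat prior is always consistent if and only if $\beta\le 2/3$, and the default PYM prior if and only if $\beta<3/4$.

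**Keywords:** entropy, Bayesian estimation, Bayesian nonparametrics, Pitman–Yor process, universal consistency, occupancy counts

## 1. Introduction

Neuroscientists, ecologists and linguists often need the entropy of a distribution whose alphabet they cannot list. A sample then misses many symbols, and an estimator must account for the entropy they carry. The Pitman-Yor Mixture (PYM) estimator of Archer et al. (2014) does so with a Bayesian model of the tail. It averages the posterior mean of the entropy under a Pitman-Yor process over a mixing prior on the discount $d$ and the concentration $\alpha$.

Such a model should do no harm when data are plentiful. The plugin estimator converges almost surely for every distribution, and one would like the same of PYM. The main theorem of Archer et al. asserts that the two estimators agree asymptotically in probability, for every proper or bounded improper mixing prior, provided the number $K_N$ of distinct symbols satisfies

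$$K_N=o(N^{1-1/C})\quad\text{in probability, for some }C>0. \tag{1}$$

We replace this theorem by three characterizations, each with almost sure convergence.

- Theorem 3 identifies the priors under which PYM is consistent for **every distribution**. They include priors with the approximate flatness in entropy that motivated PYM.
- Theorem 5 identifies the distributions for which PYM is consistent under **every prior**. Some of them have $K_N=N^{1-o(1)}$.
- Theorem 6 gives the **limiting error under the standard priors**, and hence their exact domains of consistency.

Condition (1) turns out to be neither necessary nor sufficient. A sample with many singletons and few repeated symbols drives $d$ toward $1$, where the modelled tail has very large entropy. The growth of $K_N$ allowed by (1) does not prevent this.

Section 2 fixes notation and reviews earlier work. Section 3 describes the priors and the estimator. Section 4 states the results, and Section 5 applies them to examples. Proofs are in the appendices.

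## 2. Entropy Estimation

Let $\mathbf x=(x_1,\dots,x_N)$ be the first $N$ terms of an iid sequence from a discrete distribution $\boldsymbol\pi=(\pi_i)$, with entropy $H(\boldsymbol\pi)=-\sum_i\pi_i\log\pi_i$. Write $n_i$ for the count of symbol $i$, and set

$$K=\#\{i:n_i\ge1\},\qquad R=\#\{i:n_i\ge2\},\qquad \bar K=\mathbb E K,\qquad \bar R=\mathbb E R .$$

We add a subscript $N$ when needed. The symbols $\lesssim$ and $\asymp$ denote comparison up to constant factors.

### 2.1 Plugin estimator and occupancy counts

The plugin estimator is $\hat H_{\rm plugin}=-\sum_i (n_i/N)\log(n_i/N)$. It converges to $H(\boldsymbol\pi)$ almost surely whenever $H(\boldsymbol\pi)<\infty$ (Antos and Kontoyiannis, 2001, Corollary 1). By Fatou's lemma the same holds when $H(\boldsymbol\pi)=\infty$.

We also need the following facts. The strong laws are classical (Karlin, 1967; Gnedin et al., 2007), and Appendix A recalls the argument.

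**Lemma 1.** *If $\boldsymbol\pi$ has infinite support, then $\bar R_N\to\infty$ and $\bar K_N/N\to0$. Almost surely, $K_N/\bar K_N\to1$ and $R_N/\bar R_N\to1$. If also $H(\boldsymbol\pi)<\infty$, then $\bar K_N\log N/N\to0$.*

### 2.2 Bayesian entropy estimation

Nemenman et al. (2002) mixed Dirichlet priors so as to make the induced prior on entropy nearly flat. Archer et al. (2014) carried this idea to the process of Pitman and Yor (1997). We use their formulas, and their strategy of comparing PYM with the plugin estimator.

Martínez (2023) proved by a martingale argument that the posterior mean of the entropy converges almost surely when $\boldsymbol\pi$ is itself drawn from a proper prior with finite mean entropy. This does not decide consistency at a given $\boldsymbol\pi$. Indeed, Bayes procedures on countable alphabets can fail at individual distributions (Freedman, 1963). Hashino and Tsukuda (2026) used regular variation to prove consistency of a different Pitman-Yor estimator, which selects $(d,\alpha)$ rather than averaging over it. Franssen and van der Vaart (2021) showed that the posterior of $d$ converges to the index of regular variation when that index lies in $(0,1)$. Our problem is decided by samples for which $d$ approaches $1$.

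The closest analysis of the estimator is that of Hernández et al. (2022). They derived approximations to PYM in the regime $K\sim N$, identified $R$ as one of its governing statistics, and found numerically that few, concentrated coincidences produce large corrections. Our theorems quantify this mechanism as $N\to\infty$.

## 3. Pitman-Yor Process Priors

### 3.1 Expectations over the posterior

Let $0\le d<1$ and $\alpha\ge0$, and let $\psi_0,\psi_1$ be the digamma and trigamma functions. Under a $\mathrm{PY}(d,\alpha)$ prior, the posterior mean of the entropy and the evidence are (Archer et al., 2014)

$$\mathbb E[H|\mathbf x,d,\alpha]=\psi_0(\alpha+N+1)-\frac{\alpha+Kd}{\alpha+N}\psi_0(1-d)-\frac{\sum_i(n_i-d)\psi_0(n_i-d+1)}{\alpha+N}, \tag{2}$$

$$p(\mathbf x|d,\alpha)=\frac{\prod_{l=1}^{K-1}(\alpha+ld)}{\prod_{j=1}^{N-1}(\alpha+j)}\ \prod_i\prod_{j=1}^{n_i-1}(j-d). \tag{3}$$

In sums and products involving counts, $i$ runs over the observed symbols. Throughout we write

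$$u=\frac1{1-d}\in[1,\infty).$$

### 3.2 Mixing priors and the PYM estimator

A measure $\Pi$ on $[0,1)\times[0,\infty)$ is a *tempered prior* if

$$\Pi(d>0)>0\qquad\text{and}\qquad I_m:=\int(1+\alpha)^{-m}\,\mathrm d\Pi<\infty\quad\text{for some }m\ge0 .$$

Every proper density and every bounded improper density is tempered. The posterior of $(d,\alpha)$ is proportional to $p(\mathbf x|d,\alpha)\,\mathrm d\Pi$. The estimator $\hat H_{\rm PYM}$ is the posterior average of (2).

The priors designed by Archer et al. use the coordinates

$$a=\psi_0(1+\alpha)-\psi_0(1),\qquad b=\psi_0(1)-\psi_0(1-d),\qquad h=a+b,\qquad \gamma=b/h .$$

Here $h$ is the prior mean entropy given $(d,\alpha)$. A prior $q(\gamma)\,\mathrm dh\,\mathrm d\gamma$ is flat in $h$. Their default choice is $q(\gamma)=e^{-10/(1-\gamma)}$ on $[0,1)$.

## 4. Theoretical Properties of PYM

We first reduce consistency to the behaviour of a single posterior moment.

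**Proposition 2.** *For each tempered prior there are $C,\varepsilon>0$ such that, for every dataset with $K\le\varepsilon N$, the posterior is proper, $\mathbb E[u|\mathbf x]<\infty$, and*

$$\frac KN\big(\mathbb E[u|\mathbf x]-3\big)\ \le\ \hat H_{\rm PYM}-\hat H_{\rm plugin}\ \le\ C\,\frac KN\big(\mathbb E[u|\mathbf x]+\log N\big).$$

Thus PYM is almost surely defined for all large $N$, and it tends to infinity if $H(\boldsymbol\pi)=\infty$. When the entropy is finite, consistency amounts to $\mathbb E[u|\mathbf x]=o(N/K)$.

Our main result says when the prior alone guarantees this. Define

$$W(t)=\int_{\{u\ge t\}}e^{-\alpha}\,\mathrm d\Pi .$$

**Theorem 3.** *For a tempered prior, the following are equivalent.*

*(a) There is $c>0$ such that $W(t)\le\exp(-e^{ct})$ for all large $t$.*

*(b) There are $C,\varepsilon>0$ such that $|\hat H_{\rm PYM}-\hat H_{\rm plugin}|\le CK\log N/N$ for every dataset with $K\le\varepsilon N$.*

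*(c) For every discrete distribution $\boldsymbol\pi$, $\hat H_{\rm PYM}\to H(\boldsymbol\pi)$ almost surely.*

*(d) For every $\boldsymbol\pi$ with finite entropy, $\hat H_{\rm PYM}\to H(\boldsymbol\pi)$ in probability.*

*If (a) fails, there is a $\boldsymbol\pi$ with finite entropy for which $\hat H_{\rm PYM}\to\infty$ almost surely along a deterministic subsequence.*

Condition (a) allows discounts arbitrarily close to $1$, provided they are very improbable or come with very large $\alpha$. For priors flat in $h$ it takes a simple form.

**Corollary 4.** *Let $q\ge0$ satisfy $0<\int_0^1 q(\gamma)(1-\gamma)^{-1}\mathrm d\gamma<\infty$. Then $q(\gamma)\,\mathrm dh\,\mathrm d\gamma$ is tempered. It satisfies (a)–(d) if and only if $q$ vanishes almost everywhere on $(\gamma_0,1)$ for some $\gamma_0<1$.*

The default prior therefore fails (c), but it is easily repaired. Cutting $q$ off at $\gamma_0=0.9$ discards a fraction less than $e^{-88}$ of its mass, preserves flatness in $h$, and makes PYM consistent for every distribution.

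Next we fix the distribution and let the prior vary.

**Theorem 5.** *Let $\boldsymbol\pi$ have infinite support and finite entropy. If*

$$\bar K_N=O\big(\bar R_N\log(N/\bar K_N)\big), \tag{4}$$

*then $\hat H_{\rm PYM}\to H(\boldsymbol\pi)$ almost surely under every tempered prior. If (4) fails, there is a proper prior with bounded density under which $\hat H_{\rm PYM}\to\infty$ almost surely along a deterministic subsequence.*

Hence (4) is the exact replacement for (1) in a statement about all priors.

Finally, we consider two families of standard priors.

- **Type U:** tempered priors $\mathrm dd\,\nu(\mathrm d\alpha)$, which are uniform in the discount. These include the flat prior. For this type we set $\kappa=0$.
- **Type E:** $e^{-\kappa/(1-\gamma)}\,\mathrm dh\,\mathrm d\gamma$ or $e^{-\kappa/(1-\gamma)}\,\mathrm dd\,\mathrm d\alpha$, with $\kappa>0$. These include the default prior, with or without the Jacobian.

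**Theorem 6.** *Let the prior be of type U or E, and put*

$$\delta_N=\frac{2K^2}{N\Big(R+\sqrt{R^2+8\kappa K/\log K}\Big)} .$$

*For every $\boldsymbol\pi$ with infinite support and finite entropy, almost surely,*

$$\hat H_{\rm PYM}=H(\boldsymbol\pi)+(1+o(1))\,\delta_N+o(1).$$

*Let $\bar\delta_N$ be the same expression with $\bar K,\bar R$ in place of $K,R$. Then almost sure consistency, consistency in probability, and $\bar\delta_N\to0$ are equivalent.*

For type U the error term is $K^2/(NR)$. In both cases $\delta_N$ depends only on the data, so an asymptotic failure can be detected from the sample.

## 5. Examples

In this section the $\pi_i$ are positive and non-increasing.

### 5.1 Tails beyond condition (1)

For $N\ge2$ and $r=1,2$ we have, with absolute constants,

$$P(n_i\ge r)\asymp\min(1,N\pi_i)^r. \tag{5}$$

The upper bound is a union bound. The lower bound follows from $P(n_i=r)\ge\binom Nr\pi_i^r/e$ for $\pi_i\le1/N$, and monotonicity in $\pi_i$.

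Let $j$ be the first index with $\pi_j<1/N$, and let $\tau_j=\sum_{i\ge j}\pi_i/(j\pi_j)$. For large $N$, (5) gives

$$j\lesssim\bar R\le\bar K\le j(1+\tau_j).$$

For geometric tails and for $\pi_i\asymp i^{-r}$ with $r>1$, the sequence $\tau_j$ is bounded, so (4) holds.

For $\pi_i\asymp i^{-1}e^{-\sqrt{\log i}}$ we have $\tau_j\asymp\sqrt{\log j}$ and $N\asymp je^{\sqrt{\log j}}$. Hence $\log(N/\bar K)\sim\sqrt{\log N}$. Condition (1) fails but (4) holds, so PYM is consistent under every tempered prior.

For $\pi_i\asymp i^{-1}(\log i)^{-r}$, the entropy is finite exactly when $r>2$, and (1) again fails. Here $\tau_j\asymp\log j$, so for $r>2$,

$$\bar\delta_N\le \bar K^2/(N\bar R)\lesssim\bar K\log N/N\to0 .$$

The standard priors are thus consistent throughout the finite-entropy range.

### 5.2 Tails bounded by a power law

For $0<\beta<1$, let $\mathcal P_\beta$ be the class of distributions with $\pi_i=O(i^{-1/\beta})$. Its members have finite entropy and $\bar K_N=O(N^\beta)$, so they all satisfy (1).

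**Corollary 7.**

*(i) Under a prior of type U, PYM is consistent throughout $\mathcal P_\beta$ if and only if $\beta\le2/3$.*

*(ii) Under a prior of type E, PYM is consistent throughout $\mathcal P_\beta$ if and only if $\beta<3/4$.*

*(iii) For every $\beta$, some proper prior with bounded density makes PYM inconsistent at a member of $\mathcal P_\beta$.*

One family supplies all the counterexamples. Put $M_k=2^{k!}$ and take, for each $k\ge1$,

$$M_k\text{ symbols, each of probability proportional to }M_k^{-1/\beta}. \tag{6}$$

With $\beta=3/4$ we have $K_N=O(N^{3/4})$ almost surely. Yet PYM tends to infinity along a subsequence under both the flat and the default prior.

This contradicts the theorem of Archer et al. as stated. Their proof notes that the posterior mean of $-\psi_0(1-d)$ is finite for each $N$, and then treats it as bounded in $N$. That quantity equals $\mathbb E[u|\mathbf x]+O(1)$, which can exceed $N/K$ by an unbounded factor.

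## 6. Conclusion

The consistency of PYM is decided by how fast the posterior discount approaches $1$. A doubly exponential condition on the prior is exactly what controls this for all distributions, and it can be met without giving up flatness in the mean entropy. Under the standard priors the limiting error is an explicit function of $N$, $K$ and $R$. We have not treated negative $\alpha$, or priors carried entirely by $d=0$.

## Appendix A. Preliminary Bounds

### A.1 Proof of Lemma 1

Let $Y_N$ be $K_N$ or $R_N$. It is non-decreasing, has increments at most $1$, and tends to infinity almost surely. Hence $\mathbb EY_N\to\infty$.

Given $n_i$, any other count is binomial with $N-n_i$ trials. The indicators making up $Y_N$ are therefore pairwise negatively correlated, and $\operatorname{var}Y_N\le\mathbb EY_N$. Let $N_j$ be the first index with $\mathbb EY_N\ge j^2$, so that $\mathbb EY_{N_j}\le j^2+1$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y_{N_j}/j^2\to1$ almost surely. Monotonicity then gives $Y_N/\mathbb EY_N\to1$.

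Next, $\bar K/N\le\sum_i\min(1/N,\pi_i)\to0$. For $N\ge3$ and $\pi_i\le1/e$,

$$\min(1/N,\pi_i)\log N\le\pi_i\log(1/\pi_i).$$

Dominated convergence proves the last claim. ∎

### A.2 Bounds on the evidence

Put $\lambda=\log(N/K)$. Up to a factor depending only on the data, (3) equals

$$\Lambda(u,\alpha)=A\,B\,G\,u^{-R},$$

where

$$A=\prod_{l=1}^{K-1}\Big(1-\frac{l}{(\alpha+l)u}\Big),\qquad B=\prod_{j=K}^{N-1}\frac j{\alpha+j},\qquad G=\prod_i\prod_{j=1}^{n_i-2}\Big(1+\frac1{ju}\Big).$$

Let $Z=\int\Lambda\,\mathrm d\Pi$ and $S=\sum_i\sum_{j=1}^{n_i-2}1/j$. We have

$$d^K\le A\le\exp\Big(-\frac1u\sum_{l<K}\frac l{\alpha+l}\Big),\qquad d^K\ge e^{-2K/u}\ \text{ if }u\ge2, \tag{7}$$

$$e^{-\alpha(\lambda+1)}\le B(\alpha)\le\min\Big\{(1+\alpha)^{-\lambda},\Big(\frac{\alpha+K}{\alpha+N}\Big)^{\alpha}\Big\}, \tag{8}$$

$$1\le G\le\min\{e^{K\lambda},e^{S/u}\},\qquad S\le\min\{2K\lambda,\ 2R\log(N/R)\}. \tag{9}$$

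The bounds (7) are immediate. For (8), use $\lambda\le\sum_{j=K}^{N-1}1/j\le\lambda+1$ and

$$\max\Big\{\frac{\log(1+\alpha)}j,\frac\alpha{\alpha+j}\Big\}\le\log\Big(1+\frac\alpha j\Big)\le\frac\alpha j .$$

For (9), note that $G\le\prod_i n_i$ and $S\le2\sum_i\log n_i$. Then apply Jensen's inequality over the $K$ observed or the $R$ repeated symbols.

**Lemma 8.** *For each tempered prior there are $C_0,D,\lambda_0\ge1$ such that, whenever $\lambda\ge\lambda_0$, we have $\int u\Lambda\,\mathrm d\Pi<\infty$ and*

$$Z\ge e^{-C_0K\lambda},\qquad \mathbb E\big[u(1+\alpha)\mathbf 1_{\{\alpha>DK\}}\,\big|\,\mathbf x\big]\le K/N .$$

*Proof.* Take $\lambda_0\ge2m+2$. Since $K<N$, we have $R\ge1$. So $u\Lambda\le e^{K\lambda}(1+\alpha)^{-m}$, which is integrable.

Some rectangle $\{d_0\le d\le d_1,\ \alpha\le\alpha_0\}$ with $0<d_0\le d_1<1$ has mass $c_0>0$. By (7)–(9),

$$Z\ge c_0\,d_0^K(1-d_1)^Ke^{-\alpha_0(\lambda+1)}\ge e^{-C_0K\lambda}$$

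for a suitable $C_0$.

Set $D=4(C_0+3)$ and require $\lambda_0\ge2\log(D+1)$. Then (8) gives $B(DK)\le e^{-DK\lambda/2}$. Since $B$ is decreasing, for $\alpha>DK$,

$$B(\alpha)\le B(DK)^{1/2}B(\alpha)^{1/2}\le e^{-DK\lambda/4}(1+\alpha)^{-m-1}.$$

The expectation is therefore at most $I_m e^{(C_0+1-D/4)K\lambda}=I_me^{-2K\lambda}$. This is at most $e^{-\lambda}=K/N$ if also $\lambda_0\ge\log I_m$. ∎

For $u>1$, differentiation gives

$$u\,\partial_u\log\Lambda=\frac1u\sum_{l<K}\frac l{\alpha+ld}-R-\frac{S(u)}u,\qquad 0\le S(u):=\sum_i\sum_{j=1}^{n_i-2}\frac1{j+1/u}\le S. \tag{10}$$

Put $c_1=1/(4D+4)$. When $\alpha\le DK$, we have $\sum_{l<K}l/(\alpha+l)\ge2c_1(K-1)$. Consider any sequence of datasets with $K\to\infty$ and $S=o(K)$. Eventually, for all $\alpha\le DK$,

$$AG\le e^{-c_1K/u}\qquad\text{and}\qquad u\,\partial_u\log\Lambda\ge c_1K/u-R. \tag{11}$$

### A.3 Proof of Proposition 2

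Take $\varepsilon=e^{-\lambda_0}$, and put

$$w=\frac{\alpha+Kd}{\alpha+N},\qquad T=\sum_i n_i\log n_i,\qquad T_d=\sum_i(n_i-d)\psi_0(n_i-d+1).$$

Since $-\psi_0(1-d)=u-\psi_0(2-d)$, formula (2) becomes $\mathbb E[H|\mathbf x,d,\alpha]=\hat H_{\rm plugin}+wu+\Delta$, where

$$\Delta=\big[\psi_0(\alpha+N+1)-\log N\big]-w\psi_0(2-d)+\frac{\alpha T}{N(\alpha+N)}+\frac{T-T_d}{\alpha+N}.$$

We use $\log z\le\psi_0(z+1)\le\log(z+1)$ and $\psi_0(z+1)=\psi_0(z)+1/z$. These imply $|\psi_0(n-d+1)-\log n|\le1/n$, and hence

$$-K\le T-T_d\le K(1+\log N).$$

The bracket in $\Delta$ lies between $\alpha/(\alpha+N)$ and $(\alpha+1)/N$. Also $|\psi_0(2-d)|\le1$, $0\le T\le N\log N$, and $w\le\alpha/(\alpha+N)+K/N$. Therefore

$$-2K/N\le\Delta\le(\alpha+K)(3+\log N)/N .$$

The lower bound of the proposition follows from $wu\ge Kdu/N=K(u-1)/N$.

Lemma 8 gives $\mathbb E[\alpha|\mathbf x]\le DK+1$. Using it again with $w\le1$, we obtain

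$$\hat H_{\rm PYM}-\hat H_{\rm plugin}=\mathbb E\big[wu\mathbf 1_{\{\alpha\le DK\}}\,\big|\,\mathbf x\big]+O(K\log N/N), \tag{12}$$

with a constant depending only on $\Pi$. The upper bound follows because $w\le(D+1)K/N$ when $\alpha\le DK$. ∎

## Appendix B. Proofs of the Consistency Criteria

Whenever a distribution with infinite support is fixed, we work on a sample path where Lemma 1 and the convergence of the plugin estimator hold. On this path $K,R,\lambda\to\infty$, and inequalities are asserted for large $N$. By Lemma 8, the posterior probability of $\alpha>DK$ tends to zero.

### B.1 Proof of Theorem 3

**(a) implies (b).** Take $t=(2/c)\log N$. By Lemma 8, the bound $u\Lambda\le e^{K\lambda}$, and $K\lambda\le N$,

$$\mathbb E\big[u\mathbf 1_{\{u\ge t,\ \alpha\le DK\}}\,\big|\,\mathbf x\big]\le e^{(C_0+1)K\lambda+DK}\,W(t)\le e^{(C_0+1+D)N-N^2}\le1$$

for large $N$. The condition $K\le\varepsilon N$ forces $N\ge1/\varepsilon$, so a small $\varepsilon$ ensures that $N$ is large enough. Thus $\mathbb E[u|\mathbf x]\le t+2$, and Proposition 2 gives (b).

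**(b) implies (c), and (c) implies (d).** If the entropy is finite, then $K\log N/N\to0$ almost surely. This follows from Lemma 1 for infinite support and is trivial otherwise. Infinite entropy is covered by the lower bound in Proposition 2. The second implication is immediate.

**Divergence when (a) fails.** This will also show that (d) implies (a).

*Step 1: locating prior mass.* If $W(t)-W(t+1)\le\exp(-e^{ct})$ held for some $c>0$ and all large integers $t$, summation would give (a) with $c/2$. So there are integers $t_k\to\infty$ with

$$W(t_k)-W(t_k+1)>\exp(-e^{t_k/k}).$$

Let $Q_k=\lceil\max(t_k,e^{t_k/k})\rceil$. Then $Q_k\ge t_k$ and $\log Q_k=o(t_k)$. Temperedness gives $\int_{\{\alpha>2Q\}}e^{-\alpha}\mathrm d\Pi=O(e^{-3Q/2})$. Hence, for large $k$,

$$\Pi(V_k)\ge\tfrac12e^{-Q_k},\qquad V_k=\{t_k\le u<t_k+1,\ \alpha\le2Q_k\}.$$

*Step 2: the distribution.* Put $\mu_k=(t_k\log Q_k)^{-1/2}$. Then

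$$\mu_k\ge1/Q_k,\qquad \mu_k\log Q_k\to0,\qquad \mu_kt_k\to\infty .$$

Pass to a subsequence with $Q_1\ge3$, $\sum_k\mu_k\log Q_k<1$ and $1+\sum_{j<k}Q_j^8\le Q_k$. Let $\boldsymbol\pi$ have, for each $k$, a block of $Q_k^8$ equiprobable symbols of total mass $\mu_k$. One further symbol carries the remaining mass. Then

$$H(\boldsymbol\pi)\le1+9\sum_k\mu_k\log Q_k<\infty .$$

At $N=Q_k^4$, (5) and a union bound give

$$\bar K\gtrsim N\mu_k\ge Q_k^3,\qquad \bar R\le Q_k+\sum_{j\ge k}N^2\mu_j^2Q_j^{-8}\le Q_k+1 .$$

Along these sample sizes, therefore, $K/t_k\gtrsim Q_k^2$, $R\le2Q_k$ and $\lambda\le4\log Q_k$. By (9), $S=o(K)$.

*Step 3: the posterior.* Integrating the lower bounds in (7)–(9) over $V_k$ gives

$$Z\ge\tfrac12\exp\big(-Q_k-2K/t_k-2Q_k(\lambda+1)-R\log(t_k+1)\big)\ge e^{-3K/t_k}.$$

On $\{u\le c_1t_k/4,\ \alpha\le DK\}$, (8) and (11) give $\Lambda\le e^{-4K/t_k}(1+\alpha)^{-m}$. This set has posterior probability at most $I_me^{-K/t_k}\to0$. Hence $\mathbb E[u|\mathbf x]\gtrsim t_k$. Since $Kt_k/N\gtrsim\mu_kt_k\to\infty$, Proposition 2 shows that $\hat H_{\rm PYM}\to\infty$ along $N=Q_k^4$. ∎

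### B.2 Proof of Corollary 4

We have $a'(\alpha)=\psi_1(1+\alpha)\ge1/(1+\alpha)$ and $b=u-[\psi_0(1+1/u)-\psi_0(1)]$. Together with $\psi_0(1+\alpha)\le\log(1+\alpha)$, these give

$$\log(1+\alpha)\le a\le1+\log(1+\alpha),\qquad u-1\le b\le u,\qquad 1\le b'(u)\le3. \tag{13}$$

Since $a=h(1-\gamma)$, we get $I_1\le e\int q(\gamma)(1-\gamma)^{-1}\mathrm d\gamma<\infty$. Also $d>0$ almost everywhere, so the prior is tempered.

Suppose $b/a=\gamma/(1-\gamma)\le z$ holds $\Pi$-almost everywhere, for some $z>0$. By (13), $u\ge t$ then forces $\alpha\ge\alpha_t:=e^{(t-1)/z-1}-1$. Thus $W(t)\le e^{-\alpha_t/2}\int e^{-\alpha/2}\mathrm d\Pi$, which gives (a).

Otherwise, for every $z>0$ the set $\{\gamma/(1-\gamma)>z\}$ has $q$-mass $q_z>0$. Its intersection with $\{t/z\le a\le t/z+1\}$ has $\Pi$-mass at least $q_z$. On this intersection $u\ge b\ge t$ and $\alpha\le e^{1+t/z}$. Hence

$$W(t)\ge q_z\exp(-e^{1+t/z}).$$

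Taking $z>1/c$ rules out (a) for any given $c$. ∎

### B.3 Proof of Theorem 5

**Sufficiency.** By (4) and Lemma 1, $K\le LR\lambda$ for some constant $L$. If $u$ is essentially bounded under $\Pi$, Proposition 2 already gives the result.

Otherwise, some rectangle $\{u_0\le u\le u_1,\ \alpha\le\alpha_1\}$ with $u_0=\max(2,16L)$ has positive mass. By (7)–(9),

$$-\log Z\le 2K/u_0+\alpha_1(\lambda+1)+R\log u_1+O(1)\le(\tfrac18+o(1))R\lambda .$$

For $u>e^{\lambda/2}$, (8) and (9) give

$$(1+\alpha)^m\,u\Lambda\le\exp\big(-(R-1)\lambda/2+2K\lambda e^{-\lambda/2}\big)=\exp\big(-(\tfrac12-o(1))R\lambda\big).$$

Therefore $\mathbb E[u|\mathbf x]\le e^{\lambda/2}+o(1)=\sqrt{N/K}+o(1)$. Proposition 2 and Lemma 1 give consistency.

**Necessity.** Suppose (4) fails. Choose $N_k$ inductively so that $t_k=(N_k/\bar K_{N_k})^2$ satisfies $t_1\ge2$ and, for $k\ge2$,

$$t_k\ge(k+1)t_{k-1},\qquad \frac{\bar K_{N_k}}{\bar R_{N_k}\log(N_k/\bar K_{N_k})}\ge k\,t_{k-1}.$$

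Let $\Pi$ be the uniform distribution, in the coordinates $(d,\alpha)$, on the union of the rectangles $V_k=\{t_k\le u\le2t_k,\ \alpha\le1\}$. Its density is bounded, and $\Pi(V_k)\ge1/(2t_k)$.

Along $N=N_k$ we have $\log t_k=2\lambda+o(1)$ and $R\lambda=o(K/t_{k-1})$. In particular $K/t_{k-1}\to\infty$, and

$$S\le2R\lambda+2R\log(K/R)=o(K).$$

Integrating over $V_k$ gives

$$-\log Z\le2K/t_k+\lambda+1+(R+1)\log(2t_k)=o(K/t_{k-1}).$$

On $\bigcup_{j<k}V_j$, (11) gives $\Lambda\le\exp(-c_1K/(2t_{k-1}))$. So the posterior probability of $u\ge t_k$ tends to one. Since $Kt_k/N\sim N/K\to\infty$, Proposition 2 gives $\hat H_{\rm PYM}\to\infty$ along $N_k$. ∎

## Appendix C. Proof of Theorem 6

We keep the conventions of Appendix B. Let $v$ be the positive root of $Rv+2\kappa v^2/\log K=K$, so that $\delta_N=Kv/N$. Put

$$J=K/v=R+2\kappa v/\log K .$$

Then $J\to\infty$, and $1/2\le v\le K$ for large $N$.

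Since $1/(1-\gamma)=1+b/a$, the posterior is proportional to $Fg\,\mathrm du\,\nu(\mathrm d\alpha)$, where

$$F=\Lambda e^{-\kappa b/a},\qquad g=u^{-2}\quad\text{or}\quad g=\frac{a'(\alpha)b'(u)}{a+b}.$$

For type U, $F=\Lambda$ and $g=u^{-2}$. For type E, $\nu$ is Lebesgue measure. In all cases $g(2u,\alpha)\le3g(u,\alpha)$, by (13).

**Step 1: large $u$ is negligible.** Let $\alpha\le DK$ and $u\ge4v$. Then $u\ge2$ and $a\le2\log K$. By (10) and (13),

$$u\,\partial_u\log F\le\frac{2K}u-R-\frac{\kappa u}{2\log K}\le-\frac J2 .$$

Hence $F(2u,\alpha)\le2^{-J/2}F(u,\alpha)$ in this range.

Let $X=\mathbb E[u\mathbf 1_{\{u>8v,\ \alpha\le DK\}}|\mathbf x]$, which is finite. Substituting $2u$ for $u$ gives $X\le12\cdot2^{-J/2}(8v+X)$, so $X=o(v)$. The set

$$\Omega=\{u\le8v,\ \alpha\le DK\}$$

therefore has posterior probability tending to one. By (12),

$$\hat H_{\rm PYM}=H(\boldsymbol\pi)+\mathbb E[wu\mathbf 1_\Omega|\mathbf x]+o(\delta_N)+o(1),\qquad wu\le8(D+1)\delta_N\ \text{ on }\Omega. \tag{14}$$

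We must show that $\hat H_{\rm PYM}-H(\boldsymbol\pi)-\delta_N=o(1+\delta_N)$. On a subsequence where $\delta_N\to0$, this follows from (14). It remains to treat subsequences on which $\delta_N\ge\eta>0$.

On such a subsequence $\eta N/K\le v\le K$. Lemma 1 and (9) then give

$$v/\log N\to\infty,\qquad \lambda=O(\log K),\qquad J=o(K/\log N),\qquad S\le2J\log N=o(K). \tag{15}$$

Write $s=u/v$. It suffices to prove that

$$s\to1\quad\text{and}\quad\alpha/K\to0\qquad\text{in posterior probability}. \tag{16}$$

Indeed, (16) gives $wu/\delta_N\to1$ in posterior probability, and this ratio is bounded on $\Omega$.

Both remaining steps use the function $\phi(s)=1/s-1+\log s$, which is positive except at $s=1$.

**Step 2: proof of (16) for type U.** Here $v=K/R$. By (11), $u\,\partial_u\log\Lambda\ge R$ when $u\le c_1v/2$ and $\alpha\le DK$. Substituting $2u$ for $u$ shows that $\{u\le c_1v/4,\ \alpha\le DK\}$ has posterior probability at most $2^{1-R}$.

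For $u\ge c_1v/4$ and $\alpha\le DK$, (15) gives

$$\partial_\alpha\log\Lambda=\frac1u\sum_{l<K}\frac l{(\alpha+ld)(\alpha+l)}-\sum_{j=K}^{N-1}\frac1{\alpha+j}\le\frac{1+\log K}{u-1}-\lambda+\log(D+1)\le-\frac\lambda2 .$$

Fix $\alpha_0$ with $\nu[0,\alpha_0]>0$. Conditionally on any such $u$, the posterior probability of $\alpha_0+1<\alpha\le DK$ is at most

$$\frac1{\nu[0,\alpha_0]}\int_{\{\alpha>\alpha_0+1\}}e^{-\lambda(\alpha-\alpha_0)/2}\,\nu(\mathrm d\alpha)\longrightarrow0 .$$

The posterior thus concentrates on $\{c_1/4\le s\le8,\ \alpha\le\alpha_0+1\}$. On this set, (10) and (15) give $u\,\partial_u\log\Lambda=R(1/s-1+o(1))$ uniformly. Integrating,

$$\Lambda(sv,\alpha)=\Lambda(v,\alpha)\,e^{-R(\phi(s)+o(1))}.$$

The prior factor $u^{-2}$ varies by a bounded ratio on this set, and $R\to\infty$. This proves (16).

**Step 3: proof of (16) for type E.** The equation for $v$ gives $J\ge\sqrt{2\kappa K/\log K}$, so fixed powers of $K$ are $e^{o(J)}$. Put $F^*=v^RF$ and $\theta=R/J$. Then $(1-\theta)J=2\kappa v/\log K$.

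*Lower bound.* Let $\alpha_*=\sqrt K/(\log K)^2$, and consider the square $[v,v+1]\times[\alpha_*,\alpha_*+1]$ in the coordinates $(u,\alpha)$. On it, $g\ge K^{-3}$ and $a\sim\frac12\log K$. By (7), (8), (13) and (15),

$$\log A\ge-(1+o(1))J,\qquad \log B=o(J),\qquad R\log s=o(J),\qquad \kappa b/a=(1-\theta)J+o(J).$$

Since $G\ge1$, it follows that

$$\iint F^*g\,\mathrm du\,\mathrm d\alpha\ge e^{-(2-\theta+o(1))J}. \tag{17}$$

*Upper bound.* The integral of $g$ over $\Omega$ is at most $DK$ for the first form of $g$. For the second it is at most $\max_\Omega h\le8v+2\log K$. Both are $e^{o(J)}$, so pointwise bounds on $F^*$ suffice.

If $J<\alpha\le DK$, then $B(\alpha)\le B(J)\le(2K/N)^J$. By (11),

$$J^{-1}\log F^*\le-c_1/s-\theta\log s-\lambda+\log2\le-\lambda+O(1).$$

Since $\lambda\to\infty$, this region is negligible compared with (17).

If $\alpha\le J$, then (7), (9) and (15) give $\log(AG)\le-(1-o(1))K/u$ uniformly. We also have

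$$\kappa v/a(J)\ge(1-\theta)J-o(J).$$

When $J\le\sqrt K$, this holds because $a(J)\le\frac12\log K+2$. When $J>\sqrt K$, it holds because $v<J$, so that $1-\theta\le2\kappa/\log K$.

Using $b\ge u-1$, $a(\alpha)\le a(J)$, and then $s-1\ge\log s$, we obtain, uniformly for $s\le8$,

$$\begin{aligned}J^{-1}\log F^*&\le-\frac{1-o(1)}s-\theta\log s-(1-\theta)s+o(1)\\&\le-(2-\theta)-\Big[\phi(s)-\frac{o(1)}s\Big]+o(1).\end{aligned}$$

Fix $\epsilon>0$. On $\{0<s\le8,\ |s-1|\ge\epsilon\}$, the function $s\phi(s)$ is bounded away from zero. The bracket is therefore eventually bounded below there by a positive constant. Comparison with (17) shows that the posterior concentrates on $\{|s-1|<\epsilon,\ \alpha\le J\}$. Since $J=o(K)$, this proves (16), and hence the expansion.

Finally, Lemma 1 gives $\delta_N/\bar\delta_N\to1$ almost surely. If $\bar\delta_N\to0$, the expansion gives almost sure consistency. Otherwise there is a deterministic subsequence along which $\liminf(\hat H_{\rm PYM}-H(\boldsymbol\pi))>0$ almost surely. This excludes consistency in probability. ∎

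## Appendix D. Proof of Corollary 7

Put $y=\bar K/N$ and $\rho=y\bar K/\bar R=Ny^2/\bar R$. Then

$$\bar\delta_N=\rho\ \text{ for type U},\qquad \bar\delta_N\asymp\min\Big\{\rho,\sqrt{Ny^3\log\bar K}\Big\}\ \text{ for type E}.$$

**Consistency.** Let $\boldsymbol\pi\in\mathcal P_\beta$. The symbols with $\pi_i\le\xi$ have total mass at most $\sum_i\min(\xi,Ci^{-1/\beta})=O(\xi^{1-\beta})$. Choose $\xi\asymp y^{1/(1-\beta)}$ so that this mass is at most $y/2$. The remaining symbols contribute at least half of $\bar K$. By (5), $\bar R\gtrsim\bar K\min(1,N\xi)$, and so

$$\rho\lesssim y+N^{-1}y^{-\beta/(1-\beta)}. \tag{18}$$

If $\beta\le2/3$, this gives $\rho\lesssim y+1/(Ny^2)=y+1/(\rho\bar R)$. Since $y\to0$ and $\bar R\to\infty$, we conclude that $\rho\to0$.

Now let $\beta<3/4$. On any subsequence where $\rho$ is bounded away from zero, (18) gives $y\lesssim N^{-(1-\beta)/\beta}$. Since $(1-\beta)/\beta>1/3$, we have $Ny^3\log N\to0$ there. Hence $\bar\delta_N\to0$ for type E. Theorem 6 gives consistency in both cases.

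**Inconsistency.** Take the distribution (6). Symbols in block $k$ have rank at most $2M_k$, so it lies in $\mathcal P_\beta$. Block $k$ has mass $y_k\asymp M_k^{1-1/\beta}$. The later blocks have total mass $o(y_k)$, and the earlier ones contain at most $2M_k^{1/k}$ symbols.

Choose $M_k^{1/2}\le z_k\le M_k^{2/3}$ and let $N=\lceil z_k/y_k\rceil$. By (5),

$$\bar K\asymp z_k,\qquad y\asymp y_k,\qquad \bar R\lesssim M_k^{1/k}+z_k^2/M_k .$$

First take $z_k=M_k^{1/2}$. Then $\bar K/\bar R\gtrsim M_k^{1/2-1/k}$, while $\log N=O(\log M_k)$. So (4) fails, and Theorem 5 proves (iii). Moreover $\rho\gtrsim M_k^{3/2-1/\beta-1/k}$, which tends to infinity when $\beta>2/3$. With Theorem 6 this completes (i).

Next take $z_k=M_k^{2/3}(\log M_k)^{-1/3}$. Both $\bar K/\bar R$ and $\sqrt{\bar K\log\bar K}$ are then at least of order $(M_k\log M_k)^{1/3}$. For type E,

$$\bar\delta_N\gtrsim M_k^{4/3-1/\beta}(\log M_k)^{1/3},$$

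which tends to infinity when $\beta\ge3/4$. This completes (ii). ∎

## References

A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19:163–193, 2001.

E. Archer, I. M. Park, and J. W. Pillow. Bayesian entropy estimation for countable discrete distributions. *Journal of Machine Learning Research*, 15:2833–2868, 2014. arXiv:1302.0328.

S. E. M. P. Franssen and A. W. van der Vaart. The Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. arXiv:2102.06059, 2021.

D. A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Annals of Mathematical Statistics*, 34:1386–1403, 1963.

A. Gnedin, B. Hansen, and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171, 2007.

T. Hashino and K. Tsukuda. Estimating the Shannon entropy using the Pitman–Yor process. arXiv:2602.08347, 2026.

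D. G. Hernández, A. Roman, and I. Nemenman. Low probability states, data statistics, and entropy estimation. arXiv:2207.00962, 2022.

S. Karlin. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17:373–401, 1967.

S. Martínez. A note on the convergence of the Bayesian entropy estimator for exchangeable partitions. arXiv:2311.10698, 2023.

I. Nemenman, F. Shafee, and W. Bialek. Entropy and inference, revisited. In *Advances in Neural Information Processing Systems 14*, pages 471–478, 2002.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25:855–900, 1997.
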